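\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Many Adapters Does Cross-Sampling Image Reconstruction Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adapters a variational reconstruction model needs when one image distribution is measured through $K$ noisy sampling masks. The model holds $M$ regularizers, and each mask selects one of them and tunes its own regularization weight. We compare the mean squared error on each mask with the Bayes error. For all $M<K$, the best worst-case ratio is $K^{1/M}$ up to absolute constants. There is also a sharp threshold at the ratio two, a loss of about 3\,dB. Any fixed larger ratio can be guaranteed with $\Theta(\log K)$ adapters, whereas any smaller ratio requires all $K$, even for nested masks. The upper bounds are attained by one two-channel feature-extractor with $2\times2$ linear adapters. The lower bounds hold for arbitrary non-convex regularizers, and follow from a theorem that embeds finite ranking problems into undersampled Fourier imaging.
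\end{abstract}

\section{Introduction}

A variational reconstruction model describes the acquisition by a data fidelity term and the images by a regularizer. This suggests that the regularizer can stay fixed when only the sampling mask changes. Learned methods often change it anyway. The transfer learning framework of Chen, Ding and Ye \cite{CDY} uses regularizers $\|h(g(x))\|_{2,1}$, where the feature-extractor $g$ is shared and the adapter $h$ belongs to a task. In their cross-sampling experiment, brain images are measured at five sampling ratios, and each ratio receives its own adapter.

This work asks how many of those adapters are necessary. Let $\kappa(K,M)$ be the best factor over the Bayes error that $M$ regularizers can guarantee on each of $K$ masks, when every mask may tune its own weight. The main contributions are as follows.
\begin{enumerate}
\item We find the trade-off up to absolute constants. For all $1\le M<K$,
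\[
\max\Big\{2,\ \frac{K^{1/M}}{17}\Big\}\le\kappa(K,M)\le 1+K^{1/M}.
\]
The worst-case loss is therefore $\frac{10}{M}\log_{10}K+O(1)$ decibels.

\item We locate a threshold. A factor $A\in(1,2)$ requires exactly $K$ adapters in the worst case, while any fixed $A>2$ requires $\Theta(\log K)$.

\item We treat nested masks, such as those produced by the artificial undersampling in \cite{CDY}. They still require $K$ adapters below the factor two. A single regularizer with tuned weights can be forced to lose a factor of order $K/\log K$ on them.

\item We derive all the lower bounds from one embedding theorem. It arranges the masks in levels, so that a regularizer which is accurate on any one mask must obey a fixed ranking of images on each earlier level.
\end{enumerate}

\paragraph{Paper organization}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:method} defines the model. Section \ref{sec:upper} constructs the adapters. Section \ref{sec:lower} proves the embedding theorem and the lower bounds. Concluding remarks are in Section \ref{sec:conclusion}.

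\paragraph{Notations}
We regard $\Cbb^n$ as a real Euclidean space and write $[N]=\{1,\dots,N\}$. A mask $P$ is a set of coordinates, and $P$ also denotes the projection onto them, with range $\ran P$. The noise $Z$ has independent $N(0,1)$ real and imaginary parts. The standard normal tail is $\bar\Phi$, so $\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. The $(2,1)$-norm of a matrix is the sum of the Euclidean norms of its rows.

\section{Related work}\label{sec:related}

Several reconstruction methods adapt a shared model to the acquisition. The method in \cite{Bian} gives a common regularizer task-specific weights, which is the case $M=1$ here. The method in \cite{CDY} corresponds to $M=K$. In \cite{NBU}, a learned convex penalty is moved between noise levels by rescaling. The comparative study \cite{Hertrich} lists the training of one regularizer on several inverse problems as a direction for further work.

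For one fixed operator, the variational form loses nothing. Gribonval \cite{Gribonval} showed that the posterior mean in Gaussian denoising solves a penalized least squares problem. Gribonval and Machart \cite{GM} extended this to linear inverse problems, with a penalty that depends on the operator. By contrast, Alberti et al.\ \cite{Alberti} proved that the optimal quadratic regularizer is independent of the operator. Their benchmark is the best affine estimator. Liu \cite{Liu} asks whether one regularizer can reproduce posterior means exactly at two noise levels. Gaps to the Bayes error caused by convexity of the penalty are studied in \cite{CM,TYR}.

Our upper bound combines known ideas. Minimizing a likelihood perturbed by Gumbel variables produces a posterior sample \cite{PY,MTM}, and one perturbation can be used for all likelihoods \cite{LE}. A posterior sample has twice the Bayes error, a fact that is central to Donoho's Kolmogorov sampler \cite{Donoho}. Families of rankings that meet many prescribed requirements are classical in combinatorics \cite{Spencer}.

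\paragraph{Our contributions}
To our knowledge, the number of regularizers needed for a family of operators has not been determined before. The main difficulty is the lower bound. A regularizer need not resemble a log-prior. It can favor points outside the support of the distribution, exploit coordinates that only some masks observe, and behave very differently at different weights. A lower bound must exclude these possibilities for all $M$ regularizers at once, without knowing which mask uses which.

\section{Method}\label{sec:method}

The discrete Fourier transform is unitary, so we represent an image by its $k$-space vector $X\in\Cbb^n$. We assume that its distribution $\mu$ has compact support and is not a point mass. A mask $P$ produces the measurement $Y=P(X+Z)$. Any other positive noise level reduces to this one by rescaling. The Bayes error is
\[
\mmse(P):=\E\|X-\E[X\mid Y]\|^2>0 .
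\]

A \emph{regularizer} is a proper, lower semicontinuous, coercive function $r:\Cbb^n\to[0,\infty]$. Its reconstructions and its risk are
\begin{equation}\label{eq:lower}
\mathcal X_P(y;r):=\argmin_x\Big\{\frac12\|Px-y\|^2+r(x)\Big\},\qquad
R_P(r):=\E\max_{x\in\mathcal X_P(Y;r)}\|x-X\|^2 .
\end{equation}
These are the lower-level problem of \cite{CDY} and the population version of the squared error in its upper-level loss. The maximum makes our upper bounds valid for every way of breaking ties. The lower bounds will be proved for an arbitrary measurable selection $\hat x(y)\in\mathcal X_P(y;r)$.

\paragraph{Step 1: Choose the regularizers}
Given $\mu$ and masks $P_1,\dots,P_K$, not necessarily distinct, we choose regularizers $r_1,\dots,r_M$. They may have the form $\|h_m(g(\cdot))\|_{2,1}$, but we do not require it. The lower bounds thus cover full fine-tuning as well as adapters.

\paragraph{Step 2: Assign them to the masks}
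Each mask selects one of the regularizers and a weight.

\begin{definition}
A regularizer $r$ \emph{serves} $P$ at tolerance $A$ if $R_P(\lambda r)\le A\mmse(P)$ for some $\lambda>0$. We let $M^*(K,A)$ be the least $M$ such that, for all $n$, $\mu$ and $P_1,\dots,P_K$, some $M$ regularizers together serve every mask at tolerance $A$. We set
\[
\kappa(K,M):=\inf\{A: M^*(K,A)\le M\}.
\]
Restricting to $P_1\subset\dots\subset P_K$ defines $\kappa_{\rm nest}(K,M)\le\kappa(K,M)$.
\end{definition}

\section{Construction of the adapters}\label{sec:upper}

\subsection{Codebook regularizers}

A \emph{codebook regularizer} is finite only on a finite set, called its codebook. If several values are assigned to the same point, we keep the smallest. We add a constant when needed to make the values nonnegative.

\begin{lemma}\label{lem:codebook}
Fix $\mu$ and $\delta>0$. Then we have
\begin{enumerate}
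\item For each mask $P$, some codebook regularizer satisfies $R_P(r)\le(1+\delta)\mmse(P)$.
\item There is a random codebook regularizer with $\E R_P(r)\le(2+\delta)\mmse(P)$ for every mask $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is a finite form of \cite{GM}. Let $\nu_y$ be the posterior and $m(y)$ its mean, and put $W(y)=\log\int e^{\langle y,Px\rangle-\|Px\|^2/2}\,d\mu(x)$. For suitable functions $\alpha$ and $\beta$,
\[
\mathrm{KL}(\nu_{y'}\|\nu_y)=W(y)-W(y')-\langle Pm(y'),y-y'\rangle
=\tfrac12\|Pm(y')-y\|^2+\alpha(y')+\beta(y).
\]
Take a dense sequence $(y_i)$ in $\ran P$ and set $r(m(y_i))=\alpha(y_i)$ for $i\in[N]$. Problem \eqref{eq:lower} then minimizes $\mathrm{KL}(\nu_{y_i}\|\nu_y)$ over $i\in[N]$, and the minimum tends to zero as $N\to\infty$. By Pinsker's inequality and compactness of the support, all minimizers tend to $m(y)$. Bounded convergence proves the first claim.

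For the second claim, draw $x_1,\dots,x_N$ from $\mu$ and standard exponential variables $\tau_1,\dots,\tau_N$, all independently. Set $r(x_i)=\log\tau_i$ and $\ell_i=e^{-\|Px_i-Y\|^2/2}$. Problem \eqref{eq:lower} minimizes $\tau_i/\ell_i$. The minimizing index is almost surely unique, and it equals $i$ with conditional probability $\ell_i/\sum_j\ell_j$. The law of large numbers and bounded convergence give
\[
\E R_P(r)=\E\,\frac{\sum_i\ell_i\|x_i-X\|^2}{\sum_i\ell_i}
\ \longrightarrow\ \E\int\|x-X\|^2\,d\nu_Y(x)=2\mmse(P).
\]
There are finitely many masks, so one $N$ works for all of them.
\end{proof}

\subsection{One feature-extractor with linear adapters}

We use a smoothed ReLU $\sigma$ as in \cite{CDY}. We only need that $\sigma$ is continuous, that $\sigma(t)\ge\max\{t,0\}$, and that $\sigma(t)=0$ for $t\le-1$. Networks with one hidden layer and a continuous non-polynomial activation approximate every continuous function uniformly on compact sets \cite{Leshno}.

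\begin{lemma}\label{lem:network}
Let $r_1,\dots,r_M$ be codebook regularizers and let $\delta>0$. There are a network $g:\Cbb^n\to\Rbb^{2\times2}$ with one hidden layer and matrices $H_1,\dots,H_M\in\Rbb^{2\times2}$ such that
\[
R_P\big(\|g(\cdot)H_m\|_{2,1}\big)\le R_P(r_m)+\delta\qquad\text{for all $P$ and $m$.}
\]
\end{lemma}

\begin{proof}
We first record a stability property. Let $r$ be a codebook regularizer, and suppose that regularizers $r^k$ satisfy:
\begin{itemize}
\item[(a)] $\liminf r^k(x_k)\ge r(x)$ whenever $x_k\to x$;
\item[(b)] each codebook point $z$ is a limit of points $z_k$ with $r^k(z_k)\to r(z)$;
\item[(c)] $r^k(x)\ge\|x\|-C$ for all $x$ and all large $k$.
\end{itemize}
By (b) and (c), points of $\mathcal X_P(y;r^k)$ have norm $O(1+\|y\|^2)$. By (a) and (b), their accumulation points lie in $\mathcal X_P(y;r)$. The reverse Fatou lemma gives $\limsup R_P(r^k)\le R_P(r)$.

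In particular, after small translations we may assume that the codebooks $\mathcal C_m$ are disjoint. We may also assume $r_m\ge1$. Choose pairwise non-parallel unit vectors $v_m\in\Rbb^2$, and a continuous unit vector field $v:\Cbb^n\to\Rbb^2$ equal to $v_m$ near $\mathcal C_m$. Put
\[
\psi_k(x)=\min_m\min_{z\in\mathcal C_m}\{r_m(z)+k\|x-z\|\},\qquad H_m=I+k\,v_m^\perp(v_m^\perp)^\top .
\]
In real coordinates, choose $B$ so that all codebooks lie in $[2-B,B-2]^{2n}$. Let the first row of $g$ approximate $\psi_kv$ within $k^{-2}$ on $[-B,B]^{2n}$. Let the second row be $\big(k\sum_{i,\pm}\sigma(\pm x_i-B+1),\,0\big)$.

Set $r^k=\|g(\cdot)H_m\|_{2,1}$. The matrix $H_m$ shortens no vector and fixes $v_m$. The second row vanishes on the codebooks. It gives (c), and it gives $r^k\ge k$ outside $[-B,B]^{2n}$. Inside this cube, $r^k\ge\psi_k-O(1/k)$. On $\mathcal C_m$ we have $r^k\to r_m$, while near every other codebook $r^k\ge ck$ for some $c>0$ and all large $k$. Hence (a) and (b) hold with $r=r_m$, and a large $k$ proves the lemma.
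\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $A>1+K^{1/M}$, or that $M\ge K$ and $A>1$. For every $\mu$ and every $K$ masks, one feature-extractor and $M$ adapters as in Lemma \ref{lem:network} serve all the masks at tolerance $A$, with all weights equal to one.
\end{theorem}

\begin{proof}
If $M\ge K$, combine the first claim of Lemma \ref{lem:codebook} with Lemma \ref{lem:network}. Otherwise choose $t$ and $\delta>0$ with $(1+\delta)K^{1/M}<t<A-1$, and draw $M$ independent regularizers from the second claim. The variable $R_P(r)/\mmse(P)-1$ is nonnegative and has mean at most $1+\delta$. The probability that, on some mask, it exceeds $t$ for all $M$ draws is therefore at most $K((1+\delta)/t)^M<1$. Apply Lemma \ref{lem:network} to a successful draw.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Finite models}

Suppose that a regularizer is finite only on a list of candidates, and that candidate $i$ has the smallest penalty. At any weight, the reconstruction must fit the data at least as well as $i$ does. The next definition measures the cost of this restriction.

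\begin{definition}
A \emph{finite model} consists of a finite set $I$ with $|I|\ge2$, probabilities $p_i>0$, distinct labels $u_i\in[-1,1]$, vectors $w_i\in\Rbb^d$, and a nonempty family of masks $T\subset[d]$, called tasks. For a task $T$, draw $\iota\sim p$, put $V=T(w_\iota+Z)$, and define
\begin{align*}
b(T)&:=\E\operatorname{Var}(u_\iota\mid V),\\
c(i,T)&:=\E\min\big\{\E[(u_\iota-u_j)^2\mid V]\ :\ j\in I,\ \|V-Tw_j\|\le\|V-Tw_i\|\big\}.
\end{align*}
\end{definition}

We will impose this restriction on arbitrary regularizers. A mask with a very small Bayes error constrains the regularizer that serves it, but says nothing about the others. We therefore use several levels, and let every mask constrain all earlier levels.

\subsection{Construction of the image distribution}\label{subsec:construction}

Fix a tolerance $A$ and finite models $\mathcal M_1,\dots,\mathcal M_L$. Let $s$ be large, and set
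\[
\omega=s^{1/2},\qquad S=s^{5/4},\qquad D=10(L+1).
\]
Thus $\omega\ll s\ll S$ and $S\omega=o(s^2)$. Unless indicated otherwise, constants and asymptotic notation depend only on $A$ and the models. In particular, they are uniform over regularizers and weights.

\paragraph{Coordinates and masks}
There is a common coordinate $0$ with unit vector $e_0$. Level $l\in[L]$ owns a block of coordinates for the vectors $w_i$ of $\mathcal M_l$, one label coordinate, and some tag coordinates. On a level $l\ge2$, each task has its own tag coordinate. The tasks of level $1$ share a single one. The mask $P_{l,T}$ of a task $T$ of level $l$ contains:
\begin{itemize}
\item coordinate $0$ and all coordinates of levels below $l$;
\item the subset $T$ of the block of level $l$;
\item all tag coordinates of level $l$ except its own.
\end{itemize}
Each mask is contained in every mask of a later level. The whole family is nested if the tasks of $\mathcal M_1$ are nested and every other model has one task.

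\paragraph{Core atoms}
The origin is a core atom of level $0$ and mass $1$. Put $z_l=10lSe_0$. For each index $i$ of $\mathcal M_l$, the core atom $a_{l,i}$ is obtained from $z_l$ by placing $w_i$ in the block of level $l$ and $Su_i$ in its label coordinate. Its mass is $p_ie^{-ls^2/2}$. Notice that $Pa=a$ whenever a core atom $a$ has a lower level than $P$.

\paragraph{Probe atoms}
Let $P$ have level $k$. Put $E_P=\ran P$ if $k\ge2$, and $E_P=\Cbb e_0$ if $k=1$. From the ball $\{\xi\in E_P:\|\xi\|\le DS\}$, remove the following open balls, which we call holes:
\begin{itemize}
\item the ball of radius $\sqrt{k-l}\,s+\omega$ about each core atom of level $l<k$;
\item the ball of radius $2\omega$ about $z_k$.
\end{itemize}
Call the remaining set $F_P$. The holes have radius $O(s)$. Their distances from each other and from the outer sphere are of order $S$. Since $E_P$ has real dimension at least two, any two points of $F_P$ are joined in $F_P$ by a path of length $O(S)$: follow the segment and go around each hole.

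Choose a maximal $\omega$-separated subset $\{\xi_1,\xi_2,\dots\}$ of $F_P$. The $\nu$th probe of $P$ is $\xi_\nu$ with the value $(D+\nu)S$ placed in the tag coordinate of $P$. It has level $k$ and mass $S^2e^{-ks^2/2}$. The masks of level $1$ share one set of probes.

The number of atoms and their norms are bounded by a power of $s$, and the total mass is $1+o(1)$. Normalizing gives the distribution $\mu_s$.

\subsection{Analysis of the embedding}

The probes have a negligible effect on the Bayes errors.

\begin{lemma}\label{lem:mmse}
If $P=P_{k,T}$, then $\mmse(P)\le(b(T)+o(1))S^2e^{-ks^2/2}$.
\end{lemma}

\begin{proof}
Let $f_a$ be the probability of the atom $a$ times the density of $P(a+Z)$. Summing over unordered pairs, we have
\begin{equation}\label{eq:pairs}
\mmse(P)=\sum_{\{a,a'\}}\|a-a'\|^2\int\frac{f_af_{a'}}{\sum_{a''}f_{a''}} .
\end{equation}
For pairs of core atoms of level $k$, keep only the core atoms of that level in the denominator. These pairs contribute at most $(S^2b(T)+O(1))e^{-ks^2/2}$.

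For any other pair, the integral is at most $\int\min\{f_a,f_{a'}\}$. By the polynomial bounds above, it suffices to show that this overlap is $O(S^2e^{-ks^2/2-s/8})$. If one atom has level greater than $k$, its mass gives the bound. So let both levels be at most $k$.

If one atom is a probe that does not belong to $P$, then $P$ sees its tag and $\|Pa-Pa'\|\ge S$. If both are core atoms, they differ by order $S$ in coordinate $0$ or in a label coordinate seen by $P$. In these cases the overlap is $O(e^{-cS^2})$ for some $c>0$, which suffices.

Two probes of $P$ have projections at least $\omega$ apart, which gives the bound because $\omega^2=s$. Finally, consider a core atom of level $l\le k$ and a probe of $P$. Their projections are at least $\varrho+\omega$ apart, where $\varrho=\sqrt{k-l}\,s$. Splitting the integral along a hyperplane at distance $\varrho+\omega/2$ from the projected core atom bounds the overlap by
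\[
e^{-ls^2/2}\,\bar\Phi(\varrho+\omega/2)+S^2e^{-ks^2/2}\,\bar\Phi(\omega/2)\le 2S^2e^{-ks^2/2-s/8}.\qedhere
\]
\end{proof}

The probes are nevertheless heavy enough that an accurate regularizer must reconstruct each of them. This forces a high penalty on $F_P$ and a deep, sharp minimum at each earlier core atom.

\begin{lemma}\label{lem:shape}
Let $P$ have level $k$, let $s$ be large, and suppose $R_P(r)\le A\mmse(P)$. Then there is $\gamma\in\Rbb$ such that
\begin{enumerate}
\item If $0\le\theta\le\sqrt L\,s$ and $\dist(Px,F_P)\le\theta+3\omega$, then $r(x)\ge\gamma-\theta^2/2-o(s^2)$.
\item For each core atom $a$ of level $l<k$, there is a point $x_a$ with $\|x_a-a\|\le1$ and
\[
r(x_a)\le\gamma-(k-l)s^2/2+o(s^2).
\]
\item For such an atom, let $\rho_a=\min\{r(x):\|Px-a\|\le s/4\}$. Then
\[
r(x)\ge\rho_a+\frac s8\|Px-a\|\qquad\text{whenever}\quad\frac1s\le\|Px-a\|\le\frac s4 .
\]
\end{enumerate}
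\end{lemma}

\begin{proof}
Let $\hat x$ be a measurable selection of minimizers. Let $a$ be any atom, with mass $\pi_a$, and let $\zeta\in\ran P$. Given $X=a$, the unit ball of $\ran P$ about $Pa+\zeta$ has probability at least a constant times $e^{-(\|\zeta\|+1)^2/2}$. By the hypothesis and Lemma \ref{lem:mmse}, this ball contains a point $y$ with
\begin{equation}\label{eq:witness}
\|\hat x(y)-a\|^2\le C\pi_a^{-1}S^2\exp\Big(\frac{(\|\zeta\|+1)^2-ks^2}{2}\Big).
\end{equation}

Apply \eqref{eq:witness} to the $\nu$th probe of $P$ with $\zeta=0$. We obtain $y_\nu$ and $x_\nu=\hat x(y_\nu)$ with $\|y_\nu-\xi_\nu\|\le1$ and $\|Px_\nu-\xi_\nu\|=O(1)$. Minimality gives
\begin{equation}\label{eq:compare}
r(x_\nu)\le r(x)+\tfrac12\|Px-y_\nu\|^2\qquad\text{for all }x.
\end{equation}
Hence $|r(x_\nu)-r(x_{\nu'})|=O(\omega^2)$ if $\|\xi_\nu-\xi_{\nu'}\|\le3\omega$. Every point of $F_P$ is within $\omega$ of some $\xi_\nu$. Following a path in $F_P$, we can join any two of the $\xi_\nu$ by $O(S/\omega)$ such steps. With $\gamma=r(x_1)$, this yields
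\[
r(x_\nu)=\gamma+O(S\omega)=\gamma+o(s^2)\qquad\text{for all }\nu .
\]
Using \eqref{eq:compare} for the $\xi_\nu$ nearest to $Px$ proves the first claim.

For the second claim, put $\varrho=\sqrt{k-l}\,s$ and apply \eqref{eq:witness} to $a$ with $\zeta=(\varrho-2)e_0$. The right-hand side is $O(S^2e^{-\varrho})$, so $x_a=\hat x(y)$ is within $1$ of $a$, and $\|Px_a-y\|\ge\varrho-4$. Since $a+(\varrho+\omega)e_0\in F_P$, some $\nu$ has $\|Px_\nu-y\|=O(\omega)$. Comparing $x_a$ with $x_\nu$ at the measurement $y$ gives
\[
r(x_a)+\tfrac12(\varrho-4)^2\le\gamma+o(s^2),
\]
which is the second claim.

For the third claim, put $t=\|Px-a\|$ and apply \eqref{eq:witness} to $a$ with $\zeta=\frac{s}{2t}(Px-a)$. Since $k-l\ge1$, we get $\|\hat x(y)-a\|\le s^{-2}$, and so $r(\hat x(y))\ge\rho_a$. Therefore
\begin{align*}
r(x)-\rho_a&\ge\tfrac12\|P\hat x(y)-y\|^2-\tfrac12\|Px-y\|^2\\
&\ge\langle y-a,Px-a\rangle-\frac{t^2}2-\frac1s
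\ \ge\ \Big(\frac s2-1-\frac s8\Big)t-\frac1s\ \ge\ \frac{st}8 .\qedhere
\end{align*}
\end{proof}

We can now prove the embedding theorem.

\begin{theorem}\label{thm:embed}
For all sufficiently large $s$, the distribution $\mu_s$ has the following property at tolerance $A$. If a regularizer $r$ serves some mask of level $k$ and $1\le l<k$, then there is an index $i$ of $\mathcal M_l$ such that $r$ serves no mask $P_{l,T}$ with $c(i,T)>A\,b(T)$.
\end{theorem}

\begin{proof}
Let $r$ serve a mask $Q$ of level $k$. After rescaling $r$, we may assume that the weight on $Q$ is one. Lemma \ref{lem:shape} provides a number $\gamma_Q$ and the values $\rho_a$. Choose $i$ to minimize $\rho_{a_{l,i}}$, and call this minimum $\rho$. Put $\varrho=\sqrt{k-l}\,s$. The second and third claims of that lemma give a point $\tilde a$ with
\begin{equation}\label{eq:top}
\|Q\tilde a-a_{l,i}\|<1/s,\qquad r(\tilde a)=\rho\le\gamma_Q-\varrho^2/2+o(s^2).
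\end{equation}

We first bound $r$ near level $l$. Let $d(x)=\min_j\|Qx-a_{l,j}\|$. We claim that
\begin{equation}\label{eq:growth}
r(x)\ge\rho+\frac s8\min\{d(x),s\}\qquad\text{if }\|Qx-z_l\|\le4S\text{ and }d(x)\ge1/s .
\end{equation}
For $d(x)\le s/4$, this follows from the third claim of Lemma \ref{lem:shape}. Suppose $d(x)>s/4$. We have $E_Q=\ran Q$ because $k\ge2$. The ball of radius $4S$ about $z_l$ lies inside the outer ball and meets only the holes of level $l$. Thus $\dist(Qx,F_Q)\le\varrho-s/4+\omega$. The first claim and \eqref{eq:top} give
\[
r(x)-\rho\ge\frac{\varrho s}4-\frac{s^2}{32}-o(s^2)\ge\frac{s^2}8,
\]
which proves \eqref{eq:growth}.

Next let $P=P_{l,T}$, so that $P\subset Q$, and suppose $R_P(\lambda r)\le A\mmse(P)$. We show that $\lambda$ cannot be small. Apply Lemma \ref{lem:shape} to $P$ and $\lambda r$, obtaining $\gamma_P$. The second claim, at the origin, gives a point $x_0$ with $\|x_0\|\le1$ and $\lambda r(x_0)\le\gamma_P-ls^2/2+o(s^2)$. The point $P\tilde a$ is within $O(1)$ of $z_l$, so the first claim gives $\lambda\rho\ge\gamma_P-o(s^2)$. On the other hand, the first claim for $Q$ gives $r(x_0)\ge\gamma_Q-ks^2/2-o(s^2)$. Together with \eqref{eq:top}, these estimates yield
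\[
\lambda\big(\rho-r(x_0)\big)\ge\frac{ls^2}2-o(s^2),\qquad \rho-r(x_0)\le\frac{ls^2}2+o(s^2).
\]
Hence $\lambda\ge1/2$ for large $s$.

Now suppose that the theorem fails along a sequence $s\to\infty$. Passing to a subsequence, we may fix $Q$, $l$, $i$ and $T$ such that $c(i,T)>A\,b(T)$ and $P=P_{l,T}$ is served. Fix $v\in\ran P$, put $y=z_l+v$, and let $x\in\mathcal X_P(y;\lambda r)$. We claim that, for large $s$, there is an index $j$ with
\begin{equation}\label{eq:rank}
\|v-Tw_j\|\le\|v-Tw_i\|
\quad\text{and}\quad
\|x-a_{l,j'}\|\ge S|u_j-u_{j'}|-1\ \text{ for all }j'.
\end{equation}
If $\|Qx-z_l\|>4S$, then $\|x-a_{l,j'}\|\ge2S$ for all $j'$, and $j=i$ works. Otherwise, comparison with $\tilde a$ gives
\begin{equation}\label{eq:last}
\tfrac12\|Px-y\|^2+\lambda(r(x)-\rho)\le\tfrac12\|P\tilde a-y\|^2=O_v(1).
\end{equation}
By \eqref{eq:growth} and $\lambda\ge1/2$, some $j$ has $\|Qx-a_{l,j}\|=O_v(1/s)$. This gives the second inequality in \eqref{eq:rank}. It also gives $r(x)\ge\rho$, so \eqref{eq:last} implies
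\[
\|v-Tw_j\|\le\|v-Tw_i\|+O_v(1/s).
\]
These finitely many distances do not depend on $s$. The first inequality in \eqref{eq:rank} therefore holds for large $s$.

Condition on the event that $X$ is a core atom of level $l$, which has probability $(1+o(1))e^{-ls^2/2}$. Then $Y-z_l$ has the law of $Tw_\iota+PZ$, which does not depend on $s$. Its coordinates outside $T$ are independent noise. They affect neither the posterior of $\iota$ nor the first inequality in \eqref{eq:rank}. Fatou's lemma and \eqref{eq:rank} now give
\[
\liminf_{s\to\infty}\frac{R_P(\lambda r)}{S^2e^{-ls^2/2}}\ge c(i,T)>A\,b(T).
\]
By Lemma \ref{lem:mmse}, this contradicts the assumption that $P$ is served.
\end{proof}

\subsection{The number of adapters}

It remains to choose the finite models.

\begin{theorem}\label{thm:lower}
Let $1\le M<K$. Then we have
\begin{enumerate}
\item For every $A<2$, there are a distribution and $K$ nested masks such that no regularizer serves two of the masks at tolerance $A$. In particular, $\kappa_{\rm nest}(K,M)\ge2$.
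\item $\kappa(K,M)\ge K^{1/M}/17$.
\item $\kappa_{\rm nest}(K,1)\ge(K-2)/(6\log K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{pair model} has two equally likely indices, labels $\pm1$, vectors $w_i=0$, and one task. It has $b(T)=1$ and $c(i,T)=2$ for both $i$. Theorem \ref{thm:embed} with $K$ copies of this model proves the first claim.

For the second claim, fix an integer $q\ge1$ and put $A=(q-1)/2$. The \emph{swap model} of order $m$ has $2N$ equally likely indices, where $N=qm$. Half of them have sign $\epsilon_i=1$, and half have sign $\epsilon_i=-1$. The labels are distinct, with $|u_i-\epsilon_i|\le\eta$ for a small $\eta>0$. For each set $B$ of $m$ indices there is a task $T_B$ consisting of one coordinate, in which $w_i$ takes the value
\[
\epsilon_i/\eta\quad\text{if }i\notin B,\qquad\qquad -\epsilon_i(1/\eta+\eta)\quad\text{if }i\in B.
\]
As $\eta\to0$, the estimator $\operatorname{sign}(\operatorname{Re}V)$ shows that $b(T_B)\le2m/N+o(1)$.

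Let $i\in B$, and assume by symmetry that $\epsilon_i=1$. On the event $\operatorname{Re}V<-1/\eta-\eta/2$, every index allowed in the definition of $c(i,T_B)$ has sign $1$. At least $N-m+1$ indices of sign $-1$ lie outside $B$, and each produces this event with probability $\bar\Phi(\eta/2)\to1/2$. Thus
\[
c(i,T_B)\ge4\cdot\frac{N-m+1}{2N}\cdot\frac12-o(1).
\]
Since $(N-m+1)/(2m)>A$, we can fix $\eta$ so that
\begin{equation}\label{eq:swap}
c(i,T_B)>A\,b(T_B)\qquad\text{whenever }i\in B.
\end{equation}

Apply Theorem \ref{thm:embed} with $L=M+1$, using the pair model on level $L$ and the swap model of order $m$ on level $L-m$ for each $m\in[M]$. Consider any family of regularizers that serves all the masks. One of them serves the mask of level $L$. Suppose that we have found $m\le M$ distinct members, each serving a mask of level greater than $L-m$. The theorem assigns to each an index of the model on level $L-m$. Choose $B$ containing these indices. By \eqref{eq:swap}, none of the $m$ members serves $P_{L-m,T_B}$, so a further member must do so. By induction, the family has at least $M+1$ members.

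Using $m!\ge e(m/e)^m$, the number of masks is
\[
1+\sum_{m=1}^M\binom{2qm}{m}\le1+\frac1e\sum_{m=1}^M(2eq)^m\le(2eq)^M .
\]
Take $q=\lfloor K^{1/M}/(2e)\rfloor$, and repeat masks if there are fewer than $K$. We obtain $\kappa(K,M)\ge K^{1/M}/(4e)-1$, which also holds trivially if $q=0$. Averaging this with $\kappa(K,M)\ge2$, with weights $2/3$ and $1/3$, gives $\kappa(K,M)\ge K^{1/M}/(6e)$. Since $6e<17$, the second claim follows.

For the third claim, the first allows us to assume $K\ge9$. Put $J=K-1$ and $\varepsilon=3\log K/(K-2)<1$. The \emph{peeling model} has index set $[J]$, labels $u_i=\eta^i$, and
\[
p_i=\varepsilon(1-\varepsilon)^{i-1},\quad w_i=\eta e_{2i-1}+t_ie_{2i}\quad(i<J),\qquad p_J=(1-\varepsilon)^{J-1},\quad w_J=0.
\]
Here the $e_i$ are the coordinate vectors of $\Rbb^{2J-1}$, $t_1=t$, and $t_i=3t$ for $1<i<J$. The tasks are $T_j=[2j-1]$ for $j\in[J]$, so they are nested. We let $t\to\infty$ first and then $\eta\to0$.

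Let $j<J$. In the first limit, task $T_j$ identifies the indices below $j$. In the second, it gives no information that distinguishes $j,\dots,J$. Hence $\eta^{-2j}b(T_j)\to\varepsilon(1-\varepsilon)^j$. Given $\iota>j$, the index $j$ is the unique nearest one to $V$ with probability tending to $1/2$. Hence $\liminf\eta^{-2j}c(j,T_j)\ge(1-\varepsilon)^j/2$, and the lower limit of $c(j,T_j)/b(T_j)$ is at least $1/(2\varepsilon)$.

In task $T_J$, the indices $1$ and $J$ are at distance $\Delta=(t^2+\eta^2)^{1/2}$. Every other pair is at distance at least $3t$. Given $\iota=1$, the index $J$ is the unique nearest one with probability at least $\bar\Phi(\Delta/2)-J\bar\Phi(3t/2)$. Therefore
\[
c(J,T_J)\ge(1-o(1))(u_1-u_J)^2p_1\bar\Phi(\Delta/2).
\]
With $\Lambda=\log(p_1/p_J)$, the overlap of the pair $\{1,J\}$ is
\[
p_1\bar\Phi\Big(\frac\Delta2+\frac\Lambda\Delta\Big)+p_J\bar\Phi\Big(\frac\Delta2-\frac\Lambda\Delta\Big)=(2+o(1))\sqrt{p_1p_J}\,\bar\Phi(\Delta/2),
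\]
and the other overlaps are negligible. Formula \eqref{eq:pairs}, applied to the labels, bounds $b(T_J)$ by $(1+o(1))(u_1-u_J)^2$ times this quantity. Since $p_J\le K^{-3}\le\varepsilon^3$, we get
\[
\liminf\frac{c(J,T_J)}{b(T_J)}\ge\frac12\sqrt{\frac{p_1}{p_J}}\ge\frac1{2\varepsilon}.
\]

For any $A<1/(2\varepsilon)$, we can thus fix $\eta$ and $t$ such that $c(j,T_j)>A\,b(T_j)$ for every $j$. Put the peeling model on level $1$ and the pair model on level $2$. This gives $K$ nested masks, and by Theorem \ref{thm:embed} no regularizer serves them all. This proves the third claim.
\end{proof}

\begin{corollary}
If $1<A<2$, then $M^*(K,A)=K$. If $A>2$, then
\[
\frac{\log K}{\log(17A)}\le M^*(K,A)\le1+\frac{\log K}{\log(A-1)} .
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{thm:upper} and the first claim of Theorem \ref{thm:lower}. For $A>2$, apply Theorem \ref{thm:upper} with $M=1+\lfloor\log K/\log(A-1)\rfloor$ to get the upper bound. The lower bound is clear if $M^*=K$. Otherwise, the second claim of Theorem \ref{thm:lower} gives $K^{1/M^*}\le17A$.
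\end{proof}

\paragraph{Current limitations}
The results concern population risks and global minimizers, and do not describe training or a fixed number of unrolled phases. The feature-extractor in Lemma \ref{lem:network} is fully connected and may be very wide. The lower bounds use specially built distributions, whose dimension grows with $K$ and whose Bayes errors differ greatly between levels. Clinical image distributions may need fewer adapters. We have not determined $M^*(K,2)$, the order of $\kappa_{\rm nest}(K,M)$ for fixed $M\ge2$, or whether the logarithm in the bound on $\kappa_{\rm nest}(K,1)$ is needed.

\section{Conclusions}\label{sec:conclusion}

A change of sampling mask can require a new regularizer even when the image distribution is fixed and known, and tuning the weight does not remove this need. With $M<K$ regularizers for $K$ masks, the optimal worst-case factor over the Bayes error has order $K^{1/M}$. Logarithmically many adapters guarantee any fixed factor above two. For a guarantee below two, the design of \cite{CDY}, with one adapter for each mask, uses the fewest adapters possible.

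\end{document}
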